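\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal D}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\nf}{\operatorname{nf}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ctx}{\operatorname{ctx}}
\newcommand{\fil}{\operatorname{fill}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\qin}{\mathsf{in}}
\newcommand{\qout}{\mathsf{out}}
\title{Polylogarithmic Dynamic Membership for Context-Free Languages
under Finite-Semigroup Typing}
\author{Claude}
\date{Autonomous unpublished manuscript}
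\begin{document}
\maketitle

\begin{abstract}
A language is substitutable under a finite-semigroup typing if nonempty
factors of equal type that share one context share all their contexts.
We show that membership in every context-free language of this kind can be
maintained in polylogarithmic time while factors of the input are inserted,
deleted, moved or copied.  The data structure is deterministic and takes
$O(\log^6N\log^*N)$ worst-case time per edit, where $N$ bounds word length
and the number of edits.  It also maintains a shortest completing context
and a normal form.  The hidden constant is polynomial in the size of the
semigroup and in the size and typed thickness of the grammar.  The same
construction gives randomized parallel recognition in polylogarithmic time
with linearly many processors.  Conversely, under the OMv conjecture some
linear congruential languages require nearly square-root time per edit.
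Among languages that match two words letter by letter, the existence of a
finite typing is exactly the dividing line.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Let $s:\Sigma^+\to\mathsf S$ be a morphism into a finite semigroup, and let
$\D_L(x)$ be the set of contexts $(u,v)$ with $uxv\in L$.
Kuriyama~\cite{kuriyama} calls $L$ \emph{$\sim_s$-substitutable} if
nonempty words $x,y$ with $s(x)=s(y)$ and a common context always satisfy
$\D_L(x)=\D_L(y)$.  This generalizes the conditions of
Clark--Eyraud~\cite{ce} and Yoshinaka~\cite{yoshinaka}.  For each $s$, the
context-free languages with this property are learnable from positive data.
The union of the classes over all $s$ is denoted by $\RS$.

When the type $s(x)$ alone determines $\D_L(x)$, the language is regular.
The typing then has a second, algorithmic use.  One stores the type of each
factor in a balanced tree over the input, and after an edit one recomputes
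logarithmically many types to decide membership again.  Kuriyama's condition
asks only that the type \emph{together with one context} determine the
distribution.  We ask whether the algorithmic use survives this weakening:

\begin{quote}
If a context-free language admits a finite typing, can membership in it be
maintained in polylogarithmic time per edit?
\end{quote}

We prove that it can.  The class $\RS\cap\mathrm{CFL}$ contains the regular
languages, the word problems of virtually free groups~\cite{ms}, and
$\{a^nb^n:n\ge0\}^*$.  It is closed under regular filtering and inverse
homomorphisms \cite[Propositions~3.1, 3.2 and~9.1]{kuriyama}.  It also
contains Gilman's context-free multiplication tables of hyperbolic
groups~\cite{gilman}, since these are regular filterings of fibers of group
morphisms.

The obvious replacement for the type of a factor is its shortest equivalent
word.  Such words cannot be updated by cutting and splicing.  For example,
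let $L=\{a^{2i}cb^jd^{\,i+j}:i,j\ge0\}$, typed by the syntactic semigroup of
$a^*cb^*d^*$.  Both $a^{2n}$ and $c$ are shortest in their classes, whereas
the shortest word equivalent to $a^{2n}c$ is $cb^n$.  One appended letter
rewrites the entire word.  Moreover, two factors that cancel each other need
not have equal lengths, and a factor may cancel against exponentially many
different words.

\paragraph{Relation to earlier work.}
Dynamic membership for regular languages was studied by
Frandsen--Miltersen--Skyum~\cite{fms} and
Amarilli--Jachiet--Paperman~\cite{ajp}.  The closest precedent for our
theorem is due to Frandsen et al.~\cite{fhmrs}, who obtained polylogarithmic
bounds for the one-sided and two-sided Dyck languages.  We take over their
architecture: a balanced tree whose nodes hold reduced words in the string
structure of Mehlhorn--Sundar--Uhrig~\cite{msu}.  In the model of constant
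parallel time, Schmidt--Schwentick~\cite{ss} give polynomial work bounds for
deterministic and visibly pushdown languages, and Albert~\cite{albert} gives
an $O(n^\varepsilon)$ bound for Dyck languages.  We know of no earlier
polylogarithmic update bound for the whole Clark--Eyraud class, which is the
case of the trivial typing.

Three further ideas are borrowed.  Reading a derivation tree as a system of
short chords goes back to Muller--Schupp~\cite{ms}.  Contexts with no
reducible factor are processed by one-turn automata in the work of
Autebert--Boasson~\cite{ab} and Kanazawa--Kapp\'e~\cite{kk}; our boundary
automaton is a variant.  Holt--Lohrey--Schleimer~\cite{hls} combine shortlex
normal forms, thin triangles and binary search to multiply compressed words
in a hyperbolic group.  In our setting there are no inverses, products may
be zero, and length estimates lose multiplicative factors.  The main task is
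to keep these losses from accumulating along the tree.

\subsection{Contributions and main results}

The typing and a grammar are given, and substitutability is a promise.

\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.4em]
\item \emph{Polylogarithmic updates for every finite typing.}
For each $L\in\RS\cap\mathrm{CFL}$ we maintain, under concatenation and
factor extraction, whether a word lies in $L$, whether it can be completed
to a word of $L$, a shortest completion, and a normal form
(Theorem~\ref{thm:main}).  The exponent of the logarithm does not depend on
$L$.  The remaining factor is polynomial in grammar size, semigroup size and
typed thickness.  In particular, the structure can be built efficiently from
a characteristic sample (Corollary~\ref{cor:learn}).  We also obtain a
parallel recognizer with near-linear work (Corollary~\ref{cor:parallel}).

\item \emph{Limits of the result.}
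Under the OMv conjecture, the theorem fails for Clark's congruential
family~\cite{clark}, which contains $\RS\cap\mathrm{CFL}$.  Among
letter-matching languages it fails precisely for those outside $\RS$
(Proposition~\ref{prop:pairs}).  Thickness cannot be omitted from the
uniform bound unless $\mathrm P=\mathrm{NP}$
(Proposition~\ref{prop:thick}).
\end{enumerate}

Finite typing is not necessary for fast updates in general.  The one-sided
Dyck languages are covered by~\cite{fhmrs} but lie outside $\RS$
\cite[Section~9.3]{kuriyama}.

\section{Preliminaries}

The empty word is $\lambda$.  The \emph{positions} of a word $x$ are
$0,\dots,|x|$, and $x[i:j]$ is the factor between positions $i\le j$.  We
abbreviate $x[0:j]$ to $x[:j]$ and $x[i:|x|]$ to $x[i:]$.  Inside a longer
word, the positions of an occurrence of $x$ include both its ends.
``Least'' refers to the shortlex order, which is compatible with
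concatenation on both sides.  The length of a context $(u,v)$ is $|uv|$.
We encode this context as $v\$u$, where $\$$ is a new letter.

\subsection{Finite-semigroup typing}

Let $\mathsf S^\sharp$ be $\mathsf S$ with a new identity $\mathbf 1$.  The
\emph{type} $\widehat s(x)$ is $s(x)$ for $x\ne\lambda$ and $\mathbf 1$ for
$x=\lambda$.  Fix a $\sim_s$-substitutable language $L$, and write
$x\approx y$ if $\widehat s(x)=\widehat s(y)$ and $\D_L(x)=\D_L(y)$.  This is
a congruence on $\Sigma^*$, and substitutability says that
\begin{equation}\label{eq:sub}
\widehat s(x)=\widehat s(y)\ \text{ and }\ \D_L(x)\cap\D_L(y)\ne\emptyset
\quad\Longrightarrow\quad x\approx y .
\end{equation}

A word is \emph{live} if it has a context, and \emph{dead} otherwise.  The
\emph{normal form} $\nf(x)$ is the least word $\approx$-equivalent to $x$,
and $\|x\|:=|\nf(x)|$ is the \emph{norm} of $x$.  Call $x$ \emph{geodesic}
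if $|x|=\|x\|$.  The norm is subadditive, factors of geodesic words are
geodesic, and factors of normal forms are normal forms.  The \emph{distance}
between positions $p\le q$ of a word $w$ is
\[
d(p,q)=d(q,p):=\|w[p:q]\|.
\]

As in~\cite{kuriyama}, a grammar is in \emph{BUNF} if its rules have the
forms $A\to BC$, $A\to B$, $A\to a$ and $A\to\lambda$.  It is \emph{reduced}
if every nonterminal is reachable and productive.  Let $G_0$ be a reduced
BUNF grammar for $L$.  Its \emph{typed thickness} is the least $\tau\ge1$
such that every nonempty set $L_{G_0}(A)\cap\widehat s^{-1}(\mu)$ contains a
word of length at most $\tau$.  Put
\[
\kappa:=|G_0|+|\Sigma|+|\mathsf S|+\tau .
\]
We write $\poly(t_1,\dots,t_r)$ for a bound
$(\kappa+t_1+\dots+t_r)^{O(1)}$ with an absolute exponent.  Thus $\poly(1)$
means $\kappa^{O(1)}$.  Each proof composes only a bounded number of such
estimates.

\subsection{Dynamic strings}\label{sec:store}

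An \emph{edit operation} adds to a collection of words a single letter, the
concatenation of two members, or a factor $w[i:j]$ of a member.  Its
arguments remain available.  Inserting, deleting, moving or copying a factor
takes a constant number of edit operations.

Mehlhorn--Sundar--Uhrig~\cite{msu} support these operations and equality
tests deterministically in time $O(\log^2M\log^*M)$ each, if $M$ bounds both
the word lengths and the number of operations.  We call such a structure the
\emph{store}.  A \emph{store operation} is an edit operation, a letter
access, a prefix test or a shortlex comparison.  By binary search, each
takes time $O(|\Sigma|\log^3M\log^*M)$.  The randomized structure of
Gawrychowski et al.~\cite{gkkls} takes time $O(\log M)$ per store operation
with high probability.

We also keep words as persistent AVL trees with letters at the leaves.
Concatenation and factor extraction create $O(\log n)$ new nodes on words of
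length at most $n$ (see~\cite{rytter}).

\subsection{Main theorem}

Running times refer to a RAM with words of $\Theta(\log(\kappa N))$ bits.

\begin{theorem}[dynamic membership theorem]\label{thm:main}
Let $G_0$ be a reduced BUNF grammar for a $\sim_s$-substitutable language
$L$, and let $N\ge4$.  Given $G_0$, $s$ and $N$, one can initialize in time
$\kappa^{O(1)}$ a deterministic data structure that executes up to $N$ edit
operations on words of length at most $N$, each in worst-case time
\[
\kappa^{O(1)}\log^6N\log^*N .
\]
For every word $w$ that it creates, the structure reports
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item whether $w\in L$;
\item whether $w$ is live;
\item if $w$ is live, $\nf(w)$ and a shortest context of $w$, as words in
the store.
\end{enumerate}
With the randomized store, each operation takes time
$\kappa^{O(1)}\log^4N$ with high probability.
\end{theorem}

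The proof represents each live factor by an equivalent word that is only
approximately geodesic.  Section~\ref{sec:distance} studies such words, and
Section~\ref{sec:tables} computes their exact normal forms.
Section~\ref{sec:merge} multiplies two of them by cutting and splicing,
without degrading the approximation.  We assume
$L\not\subseteq\{\lambda\}$, the other case being trivial.

\section{Distances in a Substitutable Language}\label{sec:distance}

\subsection{Target refinement and the boundary automaton}

Split each nonterminal of $G_0$ according to the type of its yield, as in
\cite[Section~5.1]{kuriyama}.  Then eliminate the symbols of type
$\mathbf 1$, the unit rules and the useless symbols.  In time $\poly(1)$
this gives a grammar with nonterminal set $V$, initial set $I\subseteq V$,
and rules $A\to BC$ and $A\to a$, generating $L\setminus\{\lambda\}$.  Each
language $L(A)$ has a single type and contains a word of length at most
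$\tau$.  Its words share a context, so they are equivalent
by~\eqref{eq:sub}.  A \emph{constituent} is a word in some $L(A)$.  Every
constituent has norm at most $\tau$.

Add symbols $\bar A$ for $A\in V$, with rules $\bar A\to\$$ for $A\in I$,
and $\bar B\to C\bar A$ and $\bar C\to\bar AB$ for each rule $A\to BC$.  Then
\[
L(\bar A)=\{v\$u: A_0\Rightarrow^*uAv\text{ for some }A_0\in I\}.
\]
Put $L(\lambda):=\{\lambda\}$, and let $\omega(X)$ be the least word of
$L(X)$.  Write $\omega(\bar A)=v_A\$u_A$.  All words $\omega(X)$ have length
at most $|V|\tau+1$ and are computable in time $\poly(1)$.

The \emph{boundary automaton} has the $Q:=2|V|+2$ states $\qin$, $\qout$,
$A^\uparrow$ and $A^\downarrow$.  For $A\in V$ it has the edges
\[
\qin\xrightarrow{A/\lambda}A^\uparrow,\qquad
A^\uparrow\xrightarrow{\lambda/\bar A}\qout,\qquad
A^\downarrow\xrightarrow{A/\lambda}\qout,
\]
and for each rule $A\to BC$ it has the edges
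\[
B^\uparrow\xrightarrow{C/\lambda}A^\uparrow,\quad
C^\uparrow\xrightarrow{\lambda/B}A^\uparrow,\quad
B^\uparrow\xrightarrow{\lambda/\bar A}C^\downarrow,\quad
A^\downarrow\xrightarrow{B/\lambda}C^\downarrow,\quad
A^\downarrow\xrightarrow{\lambda/C}B^\downarrow .
\]
A \emph{run} is a path from $\qin$ to $\qout$ with labels
$X_1/Y_1,\dots,X_k/Y_k$, together with \emph{inner tiles} $x_i\in L(X_i)$ and
\emph{outer tiles} $y_i\in L(Y_i)$.  It \emph{relates} $x_1\cdots x_k$ to
$y_k\cdots y_1$.

\begin{lemma}[runs and contexts]\label{lem:run}
Some run relates $x$ to $y$ if and only if $x\ne\lambda$ and $y=v\$u$ with
$uxv\in L$.
\end{lemma}
\begin{proof}
Induction along a run gives
\begin{equation}\label{eq:inv}
y_i\cdots y_1\,x_1\cdots x_i\in
\begin{cases}
L(A)&\text{if edge $i$ enters }A^\uparrow,\\
L(\bar A)&\text{if edge $i$ enters }A^\downarrow.
\end{cases}
\end{equation}
Hence $yx\in L(\bar A)L(A)$ for some $A$.  The letter $\$$ lies in $y$, so
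$y=v\$u$ with $uxv\in L$.  Also $x_1\ne\lambda$.

Conversely, in a derivation tree for $uxv$, follow the path from the first
letter of $x$ up to the lowest node covering $x$, and then down to the last
letter of $x$.  The two end letters and the yields of the subtrees hanging
off this path are tiles.  The part of the tree outside the turning node,
labelled $A$ say, supplies a tile in $L(\bar A)$.  These tiles form the
required run.  If $|x|=1$, the run is $\qin,A^\uparrow,\qout$.
\end{proof}

\subsection{Taut words}

Put $\theta:=Q|\mathsf S^\sharp|\tau$ and $\gamma:=Q(|V|\tau+1)+2$.

\begin{definition}[taut word]
For $D\ge\theta$, a word is \emph{$D$-taut} if each of its factors of norm at
most $\theta$ has length at most $D$.
\end{definition}

Geodesic words are $\theta$-taut.  A constituent occurring in a $D$-taut
word has length at most $D$.

\begin{lemma}[basic estimates]\label{lem:basic}\leavevmode
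\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item A live word $x$ has a context $(u,v)$ with
$|uv|+2\le\gamma(\|x\|+1)$.
\item If $uxv\in L$, then $x$ is a product of at most $|uv|+2$ words of norm
at most $\theta$.
\item A live $D$-taut word $x$ satisfies $|x|\le\gamma D(\|x\|+1)$.
\item Positions $p,q,r$ of a live word, in any order, satisfy
$d(p,r)\le\poly(d(p,q),d(q,r))$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x=\lambda$, items (i) and (ii) are immediate, so let $x\ne\lambda$.

For (i) we may assume that $x$ is geodesic.  A run on $x$ has at most $|x|$
edges with a nonempty inner tile.  Delete all cycles formed by the other
edges.  At most $Q(|x|+1)$ edges remain.  Now replace each outer tile by
$\omega(Y_i)$.

For (ii), take a run relating $x$ to $v\$u$.  At most $|uv|+1$ edges have a
nonempty outer tile, and their inner tiles are empty.  They divide the run
into at most $|uv|+2$ subpaths.  Let $x'$ be the product of the inner tiles
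of one subpath.  Consider the paths that have the same end states, empty
outer tiles, and an inner word of type $\widehat s(x')$.  A shortest one
repeats no pair (state, type read so far), so it has fewer than
$Q|\mathsf S^\sharp|$ edges.  With tiles $\omega(X_i)$, it reads a word $x''$
of length at most $\theta$.  Splicing it into the run shows that $x'$ and
$x''$ share a context.  Thus $x'\approx x''$ by~\eqref{eq:sub}.

Item (iii) follows from (i) and (ii).  In (iv), subadditivity suffices if
$q$ lies between $p$ and $r$.  Otherwise, up to symmetry, we must bound
$\|x_2\|$ in terms of $\|x_1\|$ and $\|x_1x_2\|$, where $x_1x_2$ is live.
Take the context $(u,v)$ of $x_1x_2$ given by (i), and apply (ii) to the
context $(u\nf(x_1),v)$ of $x_2$.
\end{proof}

We refer to item (iv) as the \emph{triangle estimate}.

\begin{lemma}[exits from a taut factor]\label{lem:exit}
Let $uxv\in L$, where $x$ is $D$-taut and $|x|>D$.  Within $D$ letters of any
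position $p$ of $x$ there is a position of $x$ that is either the right end
of a constituent starting strictly before $x$, or the left end of a
constituent ending strictly after $x$.
\end{lemma}
\begin{proof}
In a derivation tree for $uxv$, choose a letter of $x$ adjacent to $p$.
Take the highest node above it whose yield lies within $x$.  This yield has
length at most $D<|x|$, so the node is not the root.  The yield of its
sibling is adjacent to it and does not lie within $x$.
\end{proof}

\begin{lemma}[shortest contexts]\label{lem:shortest}
Let $(u,v)$ be a shortest context of a nonempty word $x$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item In every run relating a word $x'\approx x$ to $v\$u$, each outer tile
has length at most $|V|\tau+1$.
\item In $uxv$, every position of $u$ or $v$ is at distance at most
$\poly(1)$ from a position of $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
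A longer outer tile could be replaced by $\omega(Y_i)$.  This would give a
shorter context of $x'$, and hence of $x$, proving (i).

For (ii), take a run relating $x$ to $v\$u$.  Exactly one outer tile has the
form $v_0\$u_0$; write $u=u_0u_1$ and $v=v_1v_0$.  The tiles of $u_1$ lie on
edges entering states $A^\uparrow$.  By~\eqref{eq:inv}, the left end of each
is joined by a constituent to a position of $x$.  Dually, if edge $i$ leaves
$A^\downarrow$, backward induction gives
$x_i\cdots x_k\,y_k\cdots y_i\in L(A)$.  So the right end of each tile of
$v_1$ is joined by a constituent to a position of $x$.  By (i), every
position of $u$ or $v$ is within $|V|\tau+1$ letters of one of these tile
ends or of an end of $x$.  The triangle estimate finishes the proof.
\end{proof}

\subsection{Cancellation and shadowing}

The following quantity measures how nearly $a$ is cancelled by a prefix of
$b$:
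\[
\gap(a,b):=\min\{\|ab'\|: b'\text{ is a prefix of }b\}.
\]

\begin{lemma}[cancellation along a taut word]\label{lem:ladder}
There is $K=K(D,t)=\poly(D,t)$ with $K\ge D$ such that the following hold
whenever $ab$ is live, $a$ is $D$-taut and $\|ab\|\le t$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $K<p\le|a|$, there are a position $i$ of $a$ with $|i-p|\le D$ and
a nonempty prefix $b'$ of $b$ such that $a[i:]\,b'$ is a constituent.
\item Every position $p$ of $a$ satisfies $\gap(a[p:],b)\le\poly(D,t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a context $(u,v)$ of $ab$ of length at most $\poly(t)$.  In $uabv$,
every position of $u$ or $v$ is at distance at most $\poly(t)$ from the start
of $a$.  For $p>D$, apply Lemma~\ref{lem:exit} to $a$ in the context
$(u,bv)$.  If the far end of the resulting constituent lies in $u$ or $v$,
the triangle estimate gives $\|a[:p]\|\le\poly(D,t)$.  Then
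$p\le\poly(D,t)$ by Lemma~\ref{lem:basic}(iii).  Choosing $K$ above this
bound proves (i).

For $p>K$, item (ii) follows from (i) and the triangle estimate.  For
$p\le K$, the triangle estimate gives $\|a[p:]\,b\|\le\poly(K,t)$.
\end{proof}

The next lemma is the main structural fact.  If a prefix of a taut word
cancels $a$, then so does a prefix of \emph{every} equivalent word.

\begin{lemma}[shadowing]\label{lem:shadow}
If $am$ is live, $m$ is $D$-taut and $x\approx m$, then
\[
\gap(a,x)\le\poly\bigl(D,\gap(a,m)\bigr).
\]
\end{lemma}
\begin{proof}
Put $t:=\gap(a,m)$ and write $m=m'm''$ with $\|am'\|=t$.  Replacing $a$ by
$\nf(a)$ changes neither gap, so assume that $a$ is geodesic.  Let $J>\theta$
be a bound $\poly(D,t)$ to be fixed at the end.  If $|a|\le J$, then
$\gap(a,x)\le J$.

Otherwise let $p$ be the position after the first $J$ letters of $a$, and let
$(u,v)$ be a shortest context of $am$.  Apply Lemma~\ref{lem:exit} to $a$ in
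the word $uaxv$.  It gives a position $o$ of $u$, $x$ or $v$ with
$d(p,o)\le\poly(1)$.  If $o$ is a position of $x$, then
$\gap(a,x)\le J+\poly(1)$, as required.

Suppose that $o$ is a position of $u$ or $v$.  Since $x\approx m$, the
distance $d(p,o)$ has the same value in $uamv$.  Call two positions
\emph{near} if their distance is at most $\poly(D,t)$, for a polynomial that
does not depend on $J$.

Put $e:=\nf(am')$, so that $|e|=t$.  Then $(u,v)$ is a shortest context of
$em''$.  By Lemma~\ref{lem:shortest}(ii), in $uem''v$ the position $o$ is
near a position of $em''$, and hence near a position $f''$ of $m''$.  The
factor between $o$ and $f''$ contains all of $e$ or none of it.  Therefore
$o$ and $f''$ are also near in $uamv$, where the rest of the argument takes
place.

By Lemma~\ref{lem:ladder}(ii) for $am'$, the position $p$ is near a position
$f'$ of $m'$.  The chain $f',p,o,f''$ shows that $f'$ and $f''$ are near.
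Since $m$ is $D$-taut, at most $\poly(D,t)$ letters separate them.  The end
of $m'$ lies between them, so it is near $f'$.  It is also at distance $t$
from the start of $a$.  Hence $p$ is near the start of $a$.  But the distance
between these two positions is exactly $J$, because $a$ is geodesic.
Choosing $J$ larger than the bound just obtained excludes this case.
\end{proof}

Reversing all words and rules, and passing to the opposite semigroup,
preserves norms, $\theta$ and $\kappa$.  The mirror image of
Lemma~\ref{lem:shadow} therefore holds as well.

\section{Least Contexts and Least Fillers}\label{sec:tables}

\subsection{Two transducers}

Fix a tile bound $E\ge\max\{\theta,|V|\tau+1\}$.  Its value $E=\poly(1)$ is
chosen in Section~\ref{sec:proof}.  Consider a finite graph with edge labels
$X/o$, where $X$ is a symbol $A$, a symbol $\bar A$ or $\lambda$, and $o$ is
a word.  A path labelled $X_1/o_1,\dots,X_k/o_k$ \emph{reads} $x$ if
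$x=x_1\cdots x_k$ with $x_i\in L(X_i)$ and $|x_i|\le E$.  Its \emph{output}
is $o_k\cdots o_1$.

We use two such transducers.  Each edge $p\xrightarrow{X/Y}q$ of the boundary
automaton contributes
\[
p\xrightarrow{X/\omega(Y)}q\quad\text{to }\mathcal C,
\qquad
(q,\mu)\xrightarrow{Y/\omega(X)}\bigl(p,\widehat s(\omega(X))\mu\bigr)
\quad\text{to }\mathcal F\quad(\mu\in\mathsf S^\sharp).
\]
Let $\ctx(x)$ be the least output of a path of $\mathcal C$ from $\qin$ to
$\qout$ reading $x$.  Let $\fil_\mu(y)$ be the least output of a path of
$\mathcal F$ from $(\qout,\mathbf 1)$ to $(\qin,\mu)$ reading $y$.  Both may
be undefined.  Put $\nf^*(\lambda):=\lambda$ and
\[
\nf^*(x):=\fil_{s(x)}(\ctx(x))\qquad(x\ne\lambda).
\]

\begin{lemma}[correctness of the transducers]\label{lem:trans}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Whenever they are defined, $\ctx(x)$ encodes a context of $x$, the word
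$\fil_\mu(v\$u)$ has type $\mu$ and context $(u,v)$, and
$\nf^*(x)\approx x$.
\item If $x$ is nonempty, live and $E$-taut, then $\ctx(x)$ encodes a
shortest context of $x$, and $\nf^*(x)=\nf(x)$.
\item Let $a$ be $D$-taut and $A\in V$, and let $E$ exceed a suitable bound
$\poly(D)$.  If some word of type $\mu\in\mathsf S$ has the context
$(u_Aa,v_A)$, then $\fil_\mu(v_A\$u_Aa)$ is the least such word.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) follows from Lemma~\ref{lem:run} and~\eqref{eq:sub}.

Replacing tiles by least words does not increase their product.  For inner
tiles it also preserves the type.  Consequently, a run relating $x$ to $y$
gives $\ctx(x)\le y$ if its inner tiles have length at most $E$.  It gives
$\fil_{s(x)}(y)\le x$ if its outer tiles have length at most $E$.

In (ii), the inner tiles of every run on $x$ have length at most $E$, so
$\ctx(x)$ is shortest.  By Lemma~\ref{lem:shortest}(i), a run relating
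$\nf(x)$ to $\ctx(x)$ has outer tiles of length at most $E$.  Thus
$\nf^*(x)\le\nf(x)$, and (i) gives equality.

For (iii) it suffices to bound the outer tiles in any run relating a word to
$v_A\$u_Aa$.  Such a tile consists of at most $|V|\tau+1$ letters followed by
a factor $a'$ of $a$.  Suppose $a'\ne\lambda$.  If the tile is a constituent,
then $\|a'\|\le\poly(1)$ by the triangle estimate.  Otherwise the tile is
$v'\$u_Aa'\in L(\bar B)$ for some $B$.  Then $(u_A,\omega(B)v')$ is a context
of $a'$, and $\|a'\|\le\poly(1)$ by Lemma~\ref{lem:basic}(ii).  In both cases
$|a'|\le\poly(D)$ by Lemma~\ref{lem:basic}(iii).
\end{proof}

\subsection{Tables}

A position of $x$ is \emph{peripheral} if it lies within $E$ letters of an
end of $x$.  The \emph{table} of $x$ for $\mathcal C$ or $\mathcal F$ has an
entry for all states $p,q$ and all peripheral positions $i\le j$.  This entry
is the least output of a path from $p$ to $q$ reading $x[i:j]$, if such a
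path exists.  Entries are kept in the store.

Deleting a cycle that reads $\lambda$ does not increase the output.  Hence
entries have length at most $\poly(1)(|x|+1)$, and the tables of $\lambda$
and of single letters are found by a shortest-path computation.

\begin{lemma}[products of tables]\label{lem:product}
The table of $yz$ is obtained from the stored words $y,z$ and their tables by
$\poly(E)$ store operations and $\poly(E)$ further steps.  Each entry is an
old entry or the concatenation of two old entries with an edge output between
them.
\end{lemma}
\begin{proof}
A peripheral position of $yz$ is peripheral in the factor that contains it.
So only entries with $i<|y|<j$ are new.  A path reading $(yz)[i:j]$ has one
edge whose tile contains the first letter of $z$.  That tile starts at a
peripheral position of $y$ and ends at a peripheral position of $z$.
Enumerate this edge and these two positions, and test the tile by ordinary
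parsing.  For each valid choice, the least output is the old entry for the
part in $z$, followed by the edge output and the old entry for the part in
$y$.  Take the least candidate.
\end{proof}

A \emph{tabled word} is a word kept as a persistent AVL tree in which each
node holds
\begin{itemize}[nosep]
\item its factor, in the store, and the type of that factor;
\item the $\mathcal C$-table and the $\mathcal F$-table of that factor;
\item the $\mathcal F$-table of every entry of its $\mathcal C$-table.
\end{itemize}
We precompute the $\mathcal F$-tables of the words $\omega(Y)$.  By
Lemma~\ref{lem:product}, a node is then computed from its children by
$\poly(E)$ store operations.  Thus an edit operation on tabled words of
length at most $n$ costs $\poly(E)\log(n+2)$ store operations.  The words
$\ctx(x)$ and $\nf^*(x)$ are read off at the root of a tabled word $x$, and
$\fil_\mu(v_A\$u_Ax)$ requires one more product of tables.

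\section{Concatenation of Taut Representatives}\label{sec:merge}

We multiply two $D$-taut words in two steps.  The first removes the part that
cancels at the junction and leaves a $D'$-taut word, for a larger $D'$.  The
second changes a short factor and restores the original $D$.  In the next two
lemmas we assume that $E\ge D$ is large enough for
Lemma~\ref{lem:trans}(iii).  The bounds $t^+$, $D_1$ and $D'$ that they
provide do not depend on $E$.

\subsection{Locating the cancellation}

\begin{lemma}[approximate gap test]\label{lem:probe}
For all $D\ge\theta$ and $t$ there are $t^+=\poly(D,t)$ and a procedure
$\Probe_t(a,b)$ on live $D$-taut tabled words with the following properties.
It either fails, or returns a word $e$ with $|e|\le t^+$ and a stored
geodesic word $r$ with $er\approx ab$.  It succeeds if $a=\lambda$.  If $ab$
is live, then
\[
\gap(a,b)\le t\ \Longrightarrow\ \Probe_t(a,b)\text{ succeeds}
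\ \Longrightarrow\ \gap(a,b)\le t^+ .
\]
The procedure uses $\poly(D,t,E)\log(|a|+2)$ store operations.
\end{lemma}
\begin{proof}
Put $b_0:=\nf^*(b)=\nf(b)$.  By Lemma~\ref{lem:shadow} there is
$t_1=\poly(D,t)$ such that, for live $ab$, the inequality $\gap(a,b)\le t$
implies $\gap(a,b_0)\le t_1$.  Let $K:=K(D,t_1)$ be the bound of
Lemma~\ref{lem:ladder}.

If $|a|\le K$, return $(e,r):=(a,b_0)$.  Otherwise, for every position
$i\le K+1+D$ of $a$, every $A\in V$ and every $\mu\in\mathsf S$, compute
\[
c:=\fil_\mu\bigl(v_A\$u_A\,a[i:]\bigr).
\]
Accept this candidate if $c$ is defined, $s(a[i:]\,c)=s(\omega(A))$, and
$b_0=cr$ for some $r$.  In that case return $e:=a[:i]\,\omega(A)$ and $r$.
Fail if no candidate is accepted.

For an accepted candidate, $a[i:]\,c$ and $\omega(A)$ have equal types and
share the context $(u_A,v_A)$.  Hence $ac\approx e$ and $ab\approx er$.  The
word $r$ is geodesic, being a factor of $b_0$.  Every success gives
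$\gap(a,b_0)\le|e|\le K+1+D+\tau$.  If $ab$ is live,
Lemma~\ref{lem:shadow} with $m=b_0$ and $x=b$ now bounds $\gap(a,b)$ by
$\poly(D,t)$.  Let $t^+$ be the larger of the last two bounds.

Finally, let $ab$ be live, with $\gap(a,b)\le t$ and $|a|>K$.  Apply
Lemma~\ref{lem:ladder}(i) at $p=K+1$ to $a$ and a prefix of $b_0$ attaining
$\gap(a,b_0)$.  We obtain $i\le K+1+D$, a nonterminal $A$ and a nonempty
prefix $c'$ of $b_0$ with $a[i:]\,c'\in L(A)$.  Put $\mu:=s(c')$.
By~\eqref{eq:sub}, the words of type $\mu$ with context $(u_Aa[i:],v_A)$ are
exactly the words equivalent to $c'$.  The least of them is $c'$ itself,
because $c'$ is a factor of a normal form.  By Lemma~\ref{lem:trans}(iii),
the candidate for $(i,A,\mu)$ is $c'$, and it is accepted.
\end{proof}

Success of this test need not be monotone in either argument.  Binary search
still finds a success adjacent to a failure, provided that one end of the
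search interval succeeds and the other fails.  Nothing more is needed.

\begin{lemma}[cancellation at a junction]\label{lem:cancel}
For $D\ge\theta$ there are $D_1,D'=\poly(D)$, with $D'\ge D$, and a procedure
on live $D$-taut tabled words $y,z$ that makes $O(\log(|yz|+2))$ probes.  It
either reports correctly that $yz$ is dead, or returns $i$, $j$ and a word
$c$ with $|c|\le D_1$ such that
\[
x^\circ:=y[:i]\;c\;z[j:]\ \approx\ yz .
\]
If $yz$ is live, then $x^\circ$ is $D'$-taut.
\end{lemma}
\begin{proof}
Let $t=\poly(D)$ be the bound of Lemma~\ref{lem:ladder}(ii) for products of
norm at most $\theta$, and put $t':=t^+$.  Since $\Probe_t(\lambda,z)$
succeeds, binary search finds $i$ such that $\Probe_t(y[i:],z)$ succeeds, and
either $i=0$ or $\Probe_t(y[i-1:],z)$ fails.  Put $a:=y[i:]$.

If $yz$ is live, then $\gap(a,z)\le t'$, so $\Probe_{t'}(a,z)$ succeeds.  If
this probe fails, report that $yz$ is dead.  Otherwise find $j$ such that
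$\Probe_{t'}(a,z[:j])$ succeeds, and either $j=0$ or
$\Probe_{t'}(a,z[:j-1])$ fails.  Let $(e,r)$ be the pair returned at $j$, and
put $c:=er$.  Then $c\approx a\,z[:j]$, and so $x^\circ\approx yz$.

Assume that $yz$ is live.  Some $j_0$ satisfies $\|a\,z[:j_0]\|\le t'$, and
the choice of $j$ forces $j_0\ge j$.  Success at $j$ gives $j_1\le j$ with
$\|a\,z[:j_1]\|\le(t')^+$.  The triangle estimate and the tautness of $z$
yield
\[
j-j_1\le j_0-j_1\le\poly(D).
\]
Hence $\|er\|\le\poly(D)$.  Since $|e|\le\poly(D)$, the triangle estimate
gives $|r|=\|r\|\le\poly(D)$.  This defines the bound $D_1$.  If the
procedure finds $|c|>D_1$, it reports that $yz$ is dead.

It remains to prove tautness when $yz$ is live.  Let $f$ be a factor of
$x^\circ$ with $\|f\|\le\theta$.  Suppose that $f$ contains letters of both
$y[:i]$ and $z[j:]$.  Then $f\approx y[i':]\,z[:j']$ for some $i'<i$ and some
$j'$.  Lemma~\ref{lem:ladder}(ii) gives $\gap(y[i-1:],z)\le t$, contradicting
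the failure at $i-1$.  Thus $f$ is a factor of $y$ or of $z$, extended on one
side by at most $D_1$ letters.  The triangle estimate and
Lemma~\ref{lem:basic}(iii) give $|f|\le\poly(D)$.
\end{proof}

\subsection{Restoring tautness}

Iterating Lemma~\ref{lem:cancel} alone would increase the tautness parameter
at every level of the tree.  We avoid this by normalizing a factor whose ends
lie deep inside geodesic stretches.  Call a position $p$ of $x$
\emph{$R$-protected} if it is an end of $x$, or if $R\le p\le|x|-R$ and
$x[p-R:p+R]$ is geodesic.  The order of the quantifiers in the next lemma is
essential.

\begin{lemma}[repair]\label{lem:repair}
There is $D=\poly(1)$ with $D\ge\theta$ such that for every $D'\ge\theta$
there is $R=\poly(D')$ with the following property.  Let $x_1x_2x_3$ be live
and $D'$-taut, and suppose that
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $x_1$ and $x_3$ are $D$-taut;
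\item both ends of $x_2$ are $R$-protected in $x_1x_2x_3$;
\item $|x_2|>D'$ if $x_1$ and $x_3$ are both nonempty.
\end{enumerate}
Then $x_1\nf(x_2)x_3$ is $D$-taut.
\end{lemma}
\begin{proof}
Let $t_0=\poly(1)$ be the bound given by Lemma~\ref{lem:shadow} and its
mirror image for a $\theta$-taut word and a gap of at most $\theta$.  Put
$R:=\gamma D'(t_0+1)$ and $m:=\nf(x_2)$.

Let $f$ be a factor of $x_1mx_3$ with $\|f\|\le\theta$.  If $f$ lies in
$x_1$, $m$ or $x_3$, then $|f|\le D$.  It cannot contain letters of both
$x_1$ and $x_3$, since by (c) it would then be equivalent to a factor of
$x_1x_2x_3$ longer than $D'$.  By symmetry we may therefore assume that
$f=am'$, where $a$ is a nonempty suffix of $x_1$ and $m'$ is a nonempty
prefix of $m$.

The word $m$ is geodesic, and $\gap(a,m)\le\theta$.  Lemma~\ref{lem:shadow}
gives a prefix $x'$ of $x_2$ with $\|ax'\|\le t_0$.  Since $x_1x_2$ is
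$D'$-taut, $|ax'|\le R$.  The left end of $x_2$ is not an end of
$x_1x_2x_3$, so $ax'$ lies within the geodesic factor provided by (b).
Consequently
\[
|a|\le|ax'|=\|ax'\|\le t_0 .
\]
The triangle estimate now gives $|m'|=\|m'\|\le\poly(t_0,\theta)$.  We have
bounded $|f|$ by a quantity $\poly(1)$ that involves neither $D$ nor $D'$.
Take $D$ to be the maximum of this quantity and $\theta$.
\end{proof}

\subsection{Skeletons and proof of the main theorem}\label{sec:proof}

We fix the parameters in the following order.  First take $D$ from
Lemma~\ref{lem:repair}, then $D_1$ and $D'$ from Lemma~\ref{lem:cancel}, and
then $R$ from Lemma~\ref{lem:repair}.  Finally take $E\ge D'$ large enough
for Section~\ref{sec:tables}, including Lemma~\ref{lem:trans}(iii) with this
$D$.  All are $\poly(1)$.

Let $h=\Theta(\log N)$ bound the height of an AVL tree with at most $N$
leaves, and put
\[
\beta_k:=(h-k+2)R\qquad(0\le k\le h).
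\]
Each repair may shorten a geodesic stretch by $R$ letters.  The numbers
$\beta_k$ leave room for one such loss per level.

\begin{definition}[skeleton]
A \emph{$k$-skeleton} of a nonempty live word $w$ is a $D$-taut tabled word
$x\approx w$ with a set of \emph{marked} positions such that
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item distinct marks are at least $\beta_k$ letters apart;
\item every factor of $x$ with no mark strictly inside it is geodesic.
\end{enumerate}
\end{definition}

The marks are kept in the store as a binary word.  A live letter, with no
marks, is its own $0$-skeleton.  A $k$-skeleton is also a $k'$-skeleton for
$k\le k'\le h$.  If $|w|\le N$, then $|x|\le\gamma D(N+1)$ by
Lemma~\ref{lem:basic}(iii).

\begin{proposition}[product of skeletons]\label{prop:merge}
Let $k<h$, and let $y,z$ be $k$-skeletons of words $w_1,w_2$ with
$|w_1w_2|\le N$.  With $\poly(1)\,h^2$ store operations and further steps,
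one can decide whether $w_1w_2$ is live and, if it is, construct a
$(k+1)$-skeleton of it.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:cancel} to obtain $i$, $j$ and $c$, or to learn that the
product is dead.  Put $\beta:=\beta_k\ge3R$ and $W:=\gamma D'(\beta+1)$.

\emph{Choice of cuts.}
If $i<W+2\beta$, put $p:=0$.  Otherwise consider the interval
$[i-W-2\beta,\,i-W]$ of positions of $y$.  It contains a subinterval
$[l,l+\beta]$ with no mark strictly inside: take its left half if that is
possible, and otherwise let $l$ be a mark inside the left half.  Put
$p:=l+\beta-R$.  Then $y[p-R:p+R]$ is a geodesic factor of $y[:i]$, and
$i-p\ge W$.  Every mark before $p$ is at least $\beta-R=\beta_{k+1}$ letters
away from $p$.

Choose a position $q\ge j$ of $z$ symmetrically, with $q:=|z|$ if
$|z|-j<W+2\beta$.  Put
\[
x_1:=y[:p],\qquad x_2:=y[p:i]\;c\;z[j:q],\qquad x_3:=z[q:].
\]
Thus $x_1x_2x_3=x^\circ$ and $|x_2|\le2W+4\beta+D_1\le\poly(1)\,h$.

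\emph{Construction.}
Compute $m:=\nf^*(x_2)$.  If $m$ is undefined or longer than $x_2$, report
that the product is dead.  Otherwise read $m$ letter by letter, and form the
tabled word $x:=x_1mx_3$.  Keep the old marks strictly inside $x_1$ and
$x_3$.  Mark the right end of $x_1$ if $x_1\ne\lambda$, and the left end of
$x_3$ if $x_3\ne\lambda$.  Return $x$ if $\ctx(x)$ is defined, and otherwise
report that the product is dead.

\emph{Correctness.}
Suppose that $w_1w_2$ is live.  Then $x^\circ$ is $D'$-taut, so $m=\nf(x_2)$
by Lemma~\ref{lem:trans}(ii).  Both ends of $x_2$ are $R$-protected.  If
$x_1$ and $x_3$ are nonempty, then $|x_2|\ge W>D'$, and
Lemma~\ref{lem:basic}(iii) gives $|m|\ge\beta$.  Hence $x$ is $D$-taut by
Lemma~\ref{lem:repair}, and its marks are at least $\beta_{k+1}$ letters
apart.  A factor with no mark strictly inside lies in $m$, or is such a
factor of $y$ or $z$.  In each case it is geodesic.  So $x$ is a
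$(k+1)$-skeleton, and $\ctx(x)$ is defined.

Conversely, suppose that $x$ is returned.  Then $x$ is live and
$x\approx w_1w_2$, by Lemmas~\ref{lem:trans}(i) and~\ref{lem:cancel}.  So a
dead product is always reported as dead.

\emph{Cost.}
All words involved have length at most $\poly(1)\,N$.  There are at most
$\poly(1)\,h$ probes.  Each costs $\poly(1)\,h$ store operations, including
the extraction of its arguments.  Finding the cuts and constructing $x$ cost
a further $\poly(1)\,h$ store operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The empty word and the single letters are handled during initialization.
Keep each nonempty word of the collection as a persistent AVL tree.  A node
of height $k$ carries a $k$-skeleton of its factor, or a flag saying that the
factor is dead.  A node with a dead child is dead.  Every other internal node
is computed from its children by Proposition~\ref{prop:merge}.

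An edit operation creates $O(h)$ nodes, so it uses $\poly(1)\log^3N$ store
operations.  The total number of store operations and the lengths of all
stored words are at most $(\kappa N)^{O(1)}$.  The two time bounds now follow
from Section~\ref{sec:store}.

The flag at the root of $w$ answers (ii), and a dead word is not in $L$.  If
the root carries a skeleton $x$, then $\nf^*(x)$ and $\ctx(x)$ answer (iii)
by Lemma~\ref{lem:trans}(ii).  Finally, $w\in L$ exactly when $\ctx(x)=\$$.
\end{proof}

\section{Consequences and Boundaries}

\subsection{Learned grammars and parallel recognition}

The typed-thickness estimates of~\cite{kuriyama} bound the factor
$\kappa^{O(1)}$ in two important cases.  For a linear grammar, it is
polynomial in the sizes of the grammar, the alphabet and the semigroup
\cite[Section~8]{kuriyama}.  For a fixed typing determined by a
prefix--suffix window and a finite group, it is polynomial in grammar size
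and ordinary thickness \cite[Section~7]{kuriyama}.  For a learned grammar no
thickness parameter is needed.

Recall the hypothesis $\mathsf{Rec}_s(F)$ built from a finite sample $F$
\cite[Section~4.1]{kuriyama}.  It has a nonterminal $[x]$ for each nonempty
factor $x$ of a sample word, and rules $[xy]\to[x][y]$ and $[a]\to a$.  It
has a rule $[x]\to[y]$ whenever $s(x)=s(y)$ and $x,y$ share a context in $F$.
Its start symbol rewrites to $[w]$ for nonempty $w\in F$, and to $\lambda$ if
$\lambda\in F$.

\begin{corollary}[dynamic recognizers from positive data]\label{cor:learn}
Let $L$ be nonempty and $\sim_s$-substitutable, and let $F$ be a finite
sample with $L(\mathsf{Rec}_s(F))=L$, such as a characteristic sample.  Then
Theorem~\ref{thm:main} holds with $F$ as input in place of $G_0$, and with
$\kappa$ replaced by $|\Sigma|+|\mathsf S|+\sum_{w\in F}(|w|+1)$.
\end{corollary}
\begin{proof}
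The hypothesis is a reduced BUNF grammar, constructible in polynomial time.
The symbol $[x]$ derives $x$, and derives only words of type $s(x)$.  Each
type derived by the start symbol is the type of a sample word.  So the typed
thickness is at most $\max_{w\in F}|w|+1$.
\end{proof}

\begin{corollary}[parallel recognition]\label{cor:parallel}
Every $L\in\RS\cap\mathrm{CFL}$ is recognized on inputs of length $n$ by a
randomized CREW PRAM with $n$ processors, in time $(\log n)^{O(1)}$ and with
error probability at most $1/n$.
\end{corollary}
\begin{proof}
Implement the store by persistent AVL trees carrying Karp--Rabin
fingerprints~\cite{kr}.  A store operation then takes polylogarithmic time
and writes only to nodes that it creates.  Build a balanced tree over the
input, and apply Proposition~\ref{prop:merge} to all nodes of one height in
parallel.  The error-free execution makes $n(\log n)^{O(1)}$ equality tests
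on words of length $O(n)$, and these tests do not depend on the random
choices.  With fingerprints of $O(\log n)$ bits, all are answered correctly
with probability at least $1-1/n$.  An execution that exceeds the time bound
is stopped.
\end{proof}

\subsection{Comparison with the congruential family}

A grammar is \emph{congruential} if all yields of each nonterminal have the
same distribution~\cite{clark}.  Allowing several initial symbols, every
language in $\RS\cap\mathrm{CFL}$ has such a grammar
\cite[Proposition~9.7]{kuriyama}.  This weaker property does not suffice for
Theorem~\ref{thm:main}.

Let $\varrho\subseteq\Gamma\times\Gamma'$ be a relation between disjoint
alphabets.  The \emph{letter-matching language} $P_\varrho$ is generated by
$S\to\#$ and $S\to aSb$ for $(a,b)\in\varrho$.  This linear grammar is
congruential, since all its words have the distribution of $\#$.  Call
$\varrho$ \emph{difunctional} if $(a,b),(a',b),(a,b')\in\varrho$ implies
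$(a',b')\in\varrho$.

In the online matrix--vector problem, a Boolean $k\times k$ matrix is given.
Then $k$ vectors arrive, and each Boolean product must be output before the
next vector is seen.  The \emph{OMv conjecture}~\cite{hkns} states that no
algorithm, even with bounded error, solves this problem in total time
$O(k^{3-\varepsilon})$ for any $\varepsilon>0$.  The reduction below follows
the approach of Clifford et al.~\cite{cgls} to dynamic pattern matching with
wildcards.

\begin{proposition}[letter-matching dichotomy]\label{prop:pairs}
If $\varrho$ is difunctional, then $P_\varrho\in\RS$, and
Theorem~\ref{thm:main} applies.  Otherwise $P_\varrho\notin\RS$.  In that
case, under the OMv conjecture, membership of a word of length at most $n$
cannot be maintained in amortized time $O(n^{1/2-\varepsilon})$ per insertion
or deletion of a letter, for any $\varepsilon>0$.
\end{proposition}
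\begin{proof}
A difunctional relation is a union of products $\Gamma_i\times\Gamma_i'$ with
pairwise disjoint sides.  Map the letters of $\Gamma_i$ to a free-group
generator $g_i$, those of $\Gamma_i'$ to $g_i^{-1}$, and all other letters to
$1$.  The preimage of $1$ is substitutable under the trivial typing.  Its
intersection with the regular language
$(\bigcup_i\Gamma_i)^*\#(\bigcup_i\Gamma_i')^*$ is $P_\varrho$.  Hence
$P_\varrho\in\RS$ by \cite[Propositions~3.1 and~3.2]{kuriyama}.

Otherwise choose $(a_0,b_0),(a_1,b_0),(a_0,b_1)\in\varrho$ with
$(a_1,b_1)\notin\varrho$.  The $2^r$ words of $\{a_0,a_1\}^r$ share the
context $(\lambda,\#b_0^r)$.  Their distributions are pairwise distinct, as
one sees by placing $b_1$ opposite a letter where two of them differ.  A
typing would need at least $2^r$ elements for every $r$, so
$P_\varrho\notin\RS$.

Given a matrix $(m_{ij})$, maintain a word $x\#y$ with $|x|=|y|=k^2$.  The
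$((j-1)k+i)$-th letter to the left of $\#$ is $a_{m_{ij}}$.  To multiply row
$i$ by a vector $(v_j)$, let the $((j-1)k+i)$-th letter to the right of $\#$
be $b_{v_j}$ for each $j$, and let all other letters of $y$ be $b_0$.  The
product is $0$ exactly when $x\#y\in P_\varrho$.  To pass to row $i+1$,
insert $b_0$ after $\#$ and delete the last letter.  Changing the vector and
returning to row $1$ takes $O(k)$ edits.  Including the construction of the
initial word, there are $O(k^2)$ edits on a word of length $O(k^2)$.  The
stated update time would give total time $O(k^{3-2\varepsilon})$.
\end{proof}

\subsection{The role of thickness}

\begin{proposition}[thickness cannot be omitted]\label{prop:thick}
Unless $\mathrm P=\mathrm{NP}$, no deterministic structure answers
query~\textup{(ii)} of Theorem~\ref{thm:main} with initialization and
operation times polynomial in $|G_0|+|\Sigma|+|\mathsf S|+\log N$.  This
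holds even for finite languages under the trivial typing.
\end{proposition}
\begin{proof}
Take a subset-sum instance $n_1,\dots,n_k,T$ of positive integers written in
binary.  The rules
\[
S\to eA_k,\qquad A_0\to\#,\qquad
A_i\to a^{n_i}A_{i-1}b_i\mid A_{i-1}d_i\quad(1\le i\le k)
\]
have a BUNF version of polynomial size, by repeated squaring.  Give $a$
weight $1$, give $b_i$ weight $-n_i$, and give the other letters weight $0$.
The generated language consists of the words of weight $0$ in
\[
Z:=e\,a^*\#\{b_1,d_1\}\cdots\{b_k,d_k\}.
\]
Two nonempty words with a common context have equal weights.  They also
occupy the same slots among $e,\#,\{b_1,d_1\},\dots,\{b_k,d_k\}$, and so have
the same distribution in $Z$.  The language is therefore substitutable under
the trivial typing.  The word $ea^T\#$ is built by $O(\log(T+1))$ edit
operations, with $N=O(T)$.  It is live exactly when the instance has a
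solution.
\end{proof}

\section{Conclusion}

The finite typings that make context-free languages learnable from positive
data also make their membership problems maintainable in polylogarithmic time.
Typed thickness, which controls the length of characteristic samples, also
controls the cost of an update.  We have not optimized the exponent of the
logarithm.  Proposition~\ref{prop:thick} concerns the factor test, and we do
not know whether membership alone admits a uniform bound independent of
thickness.

\end{document}
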